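# The Sharp Order-2s Recovery Threshold of Accelerated Hard Thresholding with Inner Contraction at Most 1/4

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, restricted isometry property, compressive sensing, inexact least squares, conjugate gradient method.

**Abstract.** Accelerated versions of hard thresholding pursuit (HTP) replace the least squares step by an inner solver that reduces its error by a factor $\gamma$. For $0<\gamma\le 1/4$, we prove that every such scheme recovers all $s$-sparse signals linearly and stably if
$$\delta_{2s}<\frac{2}{1+\gamma+\sqrt{9-2\gamma+\gamma^2}},$$
and that no larger constant works for all $s$ and all such solvers. In particular, two gradient or conjugate gradient steps suffice when $\delta_{2s}\le 0.4789$. We also prove that a sufficiently large fixed number of conjugate gradient steps has threshold exactly $1/2$. Adding a small over-relaxation raises the threshold strictly above $1/2$, where exact HTP can fail. The constants in these last two statements are absolute but are not computed.

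## Introduction

Compressive sensing asks for an $s$-sparse vector $x\in\mathcal R^N$ given $y=Ax$, where $A\in\mathcal R^{M\times N}$. Guarantees are usually stated through the restricted isometry constant $\delta_k$ [2], the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$
for all $k$-sparse $v$.

Hard thresholding pursuit (HTP) [3] selects a support by thresholding a gradient step and then solves a least squares problem on it. To lower the cost, Zhao, Du, Sun and Cheng [1] solve this problem only approximately, by $l$ steps of any convergent method $X$. Below, $C_s(u)$ is a set of $s$ indices of largest $|u(i)|$, with ties broken arbitrarily.

**Algorithm 1** HTP with inner solver $X$ (Algorithm 4 of [1])

```
Initialization: an s-sparse x_0 (in [1], x_0 = 0)
for n = 0, 1, 2, ...
    u_n = x_n + A*(y - A x_n)
    S_{n+1} = C_s(u_n),   x^0_{n+1} = (u_n) restricted to S_{n+1}
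    x_{n+1} = output of X, started at x^0_{n+1}, for the problem
              min ||y - Av||  subject to  supp(v) ⊆ S_{n+1}
end for
```

Let $x_n^*$ be the exact least squares solution on $S_n$. The assumption on $X$ is
$$\|x_n-x_n^*\|\le\gamma\|x_n^0-x_n^*\|\qquad(n\ge1).\tag{1}$$
Theorem 3.1 of [1] states that $\|x_n-x\|\le\rho_0^n\|x_0-x\|$, with
$$\rho_0=(1+\sqrt2\delta_{3s})(\delta_{2s}+\gamma)\sqrt{\tfrac{1+\delta_{2s}}{1-\delta_{2s}}}+(1+\sqrt2)\delta_{3s}\gamma+\sqrt2\delta_{3s}.\tag{2}$$
From this its authors obtain the condition $\delta_{3s}<0.3014$ in the limit $\gamma\to0$.

Stronger results are known for special solvers. Foucart [3] proved that $\delta_{3s}<1/\sqrt3$ suffices for HTP and for fast HTP (FHTP) with unit inner gradient steps. For iterative hard thresholding, which has no inner solver, Zhao and Luo [4] obtained $\delta_{3s}<(\sqrt5-1)/2$. At order $2s$, the best published condition for HTP that we know is Xie's $\delta_{2s}<1/\sqrt7\approx0.378$ [5]. Jain, Tewari and Dhillon [6] reached $\delta_{2s}<0.499$ for a different method, which exchanges one index per iteration, solves exactly, and also assumes $\delta_2<0.002$. Iterative inner solvers were analyzed for CoSaMP in [7]. Conjugate gradient (CG) and over-relaxation steps were used to accelerate hard thresholding in [8].

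In this paper we find the exact price of inexactness at order $2s$ for $\gamma\le1/4$. The threshold is
$$\Delta(\gamma)=\frac{2}{1+\gamma+\sqrt{9-2\gamma+\gamma^2}},\quad\text{the positive root of }(1-\delta)(1-\gamma\delta)=2\delta^2.\tag{3}$$
It decreases from $\Delta(0)=1/2$ to $\Delta(1/4)=0.47890\ldots$. We then show that the direction of the inner error matters, so that a suitably inexact solver has a higher threshold than the exact one.

Two ideas are borrowed. We track the residual through the indices that enter and leave the support, as in [6]. We build a Lyapunov function from weighted quadratic inequalities, as in the analysis of first-order methods in [9].

After fixing notation, we collect the basic estimates. We then prove the convergence and sharpness results, and finally evaluate the bounds numerically.

## Notations

All norms are Euclidean. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. We write $y=Ax+\eta$, where $\eta=0$ unless stated otherwise, and fix $S\supseteq\operatorname{supp}(x)$ with $|S|=s$. Put $E=I-A^*A$, so that
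$$\|(Ev)_I\|\le\delta_k\|v\|\quad\text{if }|I\cup\operatorname{supp}(v)|\le k.\tag{4}$$
Let $G_n$ be the principal submatrix of $A^*A$ on $S_n$, and let $\Lambda_n=I-G_n$. Both act on vectors supported in $S_n$. For $n\ge1$ set
$$e_n=x_n^*-x,\quad g_n=x_n^0-x_n^*,\quad d_n=x_n-x_n^*,\quad F_n=\|y-Ax_n^*\|^2,\quad m_n=\|x_{S\setminus S_n}\|.$$
Thus (1) says $\|d_n\|\le\gamma\|g_n\|$.

When studying one iteration, we drop the index $n$, mark the index $n+1$ by a prime, and write $T=S_n$ and $T'=S_{n+1}$. The letter $x$ alone always denotes the signal. We often use the Cauchy–Schwarz inequality in the form
$$\Big(\sum a_j\Big)^2\le\Big(\sum 1/c_j\Big)\Big(\sum c_ja_j^2\Big),\qquad c_j>0.\tag{5}$$

## Preliminaries

**2.1 The inner solvers.** If $\delta_s\le1/2$, the spectrum of $G_n$ lies in $[1/2,3/2]$. After $l$ inner steps, (1) holds with the following factors.

- The gradient method with unit step gives $d_n=\Lambda_n^lg_n$, so $\gamma=2^{-l}$.
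- CG reduces the $G_n$-norm of the error by at least $\mathcal T_l(2)$, where $\mathcal T_l$ is the Chebyshev polynomial [10]. So $\gamma=\sqrt3/\mathcal T_l(2)$, which is $\sqrt3/7<1/4$ for $l=2$.
- Nesterov's method with step $1/2$, in the form of [11], gives $\frac12\|Ad_n\|^2\le4\|g_n\|^2/(l+1)^2$. So $\gamma=4/(l+1)$.

**2.2 One-step estimates.** The argument for the next lemma is essentially that of [3].

**Lemma 2.1** *Let $\delta_{2s}<1$. For $n\ge0$,*
$$\|g_{n+1}\|\le\delta_{2s}\|x_n-x_{n+1}^*\|,\qquad \|e_{n+1}\|\le\frac{m_{n+1}}{\sqrt{1-\delta_{2s}^2}},$$
$$m_{n+1}\le\min\{\sqrt2\delta_{3s},(1+\sqrt2)\delta_{2s}\}\,\|x_n-x\|.$$
*If $\eta\ne0$, the same bounds hold with an added term $C\|\eta\|$, where $C$ depends only on $\delta_{2s}$.*

*Proof.* The normal equations give $g'=(E(x_n-x_{n+1}^*))_{T'}$ and $e'_{T'}=(Ee'+A^*\eta)_{T'}$. With (4) and $\|e'\|^2=\|e'_{T'}\|^2+m_{n+1}^2$, these yield the first two bounds.

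Let $\xi=x_n-x$, so that $u-x=E\xi+A^*\eta$. Since $\|u_{S\setminus T'}\|\le\|u_{T'\setminus S}\|$,
$$m_{n+1}\le\|(u-x)_{S\setminus T'}\|+\|(u-x)_{T'\setminus S}\|.$$
The contribution of $E\xi$ is at most $\sqrt2\delta_{3s}\|\xi\|$. It is also at most $\delta_{2s}(\|\xi\|+\|\xi_S\|+\|\xi-\xi_S\|)$. Finally, $\|(A^*\eta)_I\|\le\sqrt2\|\eta\|$ for $|I|\le2s$. ∎

Under (1), with $\eta=0$, it follows that
$$\|x_{n+1}-x\|\le\gamma\delta_{2s}\|x_n-x\|+\frac{1+\gamma\delta_{2s}}{\sqrt{1-\delta_{2s}^2}}\,m_{n+1}.\tag{6}$$

**2.3 Consecutive supports.** Fix $n\ge1$ and a reference value $\delta\in(0,1)$. Put
$$L=1+\delta,\quad\mu=1-\delta,\quad z=\frac{\mu}{2\delta},\quad\sigma=\frac{\delta^2}{\mu^2},$$
$$r=\tfrac1LA^*(y-Ax^*),\quad h=x_n^*-x_{n+1}^*,\quad w=(h+r-r')_{T\cup T'},\quad b=Ed.$$
Since $r_T=0$ and $r'_{T'}=0$,
$$u=x^*+Lr+b,\qquad g'=(w+\delta r+b)_{T'},\qquad e'_{T'}=(e+r-w)_{T'}.\tag{7}$$

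Split $S\cup T\cup T'$ into seven parts.

| Part | $P$ | $Q$ | $R$ | $B$ | $H$ | $D$ | $K$ |
|---|---|---|---|---|---|---|---|
| Lies in exactly | $S$ | $T$ | $T'$ | $S,T$ | $S,T'$ | $T,T'$ | $S,T,T'$ |

Choose $R_1\subseteq R$ with $|R_1|=\min(|R|,|B|)$, and let $\Omega=S\cup T\cup R_1$. Then $|\Omega|\le2s$, because the overlap $B$ leaves room for $R_1$. We speak of *Case I* if $|R|\ge|B|$ and of *Case II* otherwise. In Case II, $R_1=R$.

Given $\theta,\Theta>0$, let $\vartheta=\theta$ in Case I and $\vartheta=\Theta$ in Case II. Define weights
$$\lambda_i=\vartheta\ \text{ on }(R\setminus R_1)\cup D,\qquad\lambda_i=\Theta\ \text{ on }R_1,\qquad\lambda_i=-\vartheta\ \text{ on }P,\qquad\lambda_i=-\Theta\ \text{ on }B,$$
and $\lambda_i=0$ elsewhere.

**Lemma 2.2** *Let $\delta_{2s}<1$ and $J=\delta^2\|e\|^2-\|(e+Lr)_\Omega\|^2$. For any $\eta$,*
$$\frac{F-F'}{L}\ge\|r_{T'}\|^2-\|x^*_{T\setminus T'}\|^2+z\|w\|^2+\frac{\delta^2-\delta_{2s}^2}{2\delta L}\|h\|^2,\tag{8}$$
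$$0=\frac{J}{\mu L}-\sigma\|r_{P\cup H}\|^2+\|e_T\|^2+\|(x-r/\mu)_{P\cup H}\|^2+\frac L\mu\|r_{R_1}\|^2,\tag{9}$$
$$\sum_i\lambda_iu(i)^2\ge0.\tag{10}$$

*Proof.* We have $A^*Ah=L(r'-r)$, and hence $(Eh)_{T\cup T'}=Lw-\delta h$. By (4),
$$2\delta L\langle h,w\rangle\ge L^2\|w\|^2+(\delta^2-\delta_{2s}^2)\|h\|^2.$$
Also $F'=F+2L\langle r,h\rangle+L\|h\|^2-L\langle h,w\rangle$. Completing the square on $T'$ gives
$$(F-F')/L=\|r_{T'}\|^2-\|w_{T'}\|^2-\|x^*_{T\setminus T'}\|^2+\langle h,w\rangle.$$
Now (8) follows from $L/(2\delta)-1=z$.

For (9), expand $J$ coordinatewise, using $r=0$ on $T$, $e=-x$ on $P\cup H$, and $e=0$ on $R_1$.

For (10), the weights sum to zero because $|P|+|B|=|R|+|D|$. They are nonnegative on $T'$ and nonpositive outside it, and $T'$ carries the largest values of $u(i)^2$. ∎

## Convergence analysis

**Theorem 3.1** *Suppose that (1) holds with $0<\gamma\le1/4$ and that $\delta_{2s}<\Delta(\gamma)$. Put*
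$$\rho=\sqrt{1-0.9\,(\Delta(\gamma)^2-\delta_{2s}^2)}<1.$$
*Then for all $s$-sparse $x$ and $x_0$, with $y=Ax$, Algorithm 1 satisfies, for $n\ge1$,*
$$\|x_n-x\|\le4\rho^n\|x_0-x\|,\tag{11}$$
$$\|x_n-x\|\le\delta_{2s}^n\Big(\gamma+\frac{13s}{(1-\rho)n}\Big)^n\|x_0-x\|.\tag{12}$$
*If $y=Ax+\eta$, then $\|x_n-x\|\le C(\rho^n\|x_0-x\|+\|\eta\|)$, where $C$ depends only on $\gamma$ and $\delta_{2s}$.*

By (12), the asymptotic rate is at most the product $\gamma\delta_{2s}$, whereas (2) is at least the sum $\gamma+\delta_{2s}$. The product is attained for $A=\sqrt{1-\delta}\,I$, $x_0=0$ and $d_n=\gamma g_n$. Estimate (12) is an inexact counterpart of the $O(s)$ termination of exact HTP [12].

*Proof.* **Step 1: parameters.** Take $\delta=\Delta(\gamma)$ in Section 2.3 and put $\omega=1-2\delta$. Then (3) reads $\gamma\delta\mu=L\omega$. Set
$$\beta=\frac\gamma L=\frac{\omega}{\delta\mu},\quad\Gamma=1+\beta,\quad\kappa=\frac{2\omega}{\mu^2},\quad\theta=\frac{2\delta^2}{\mu L^2},\quad\Theta=1.52,$$
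$$\nu=\frac2{\omega L^2},\quad\nu_2=\frac\theta\omega,\quad\nu_1=\nu-\nu_2.$$
Let $t=1$ in Case I and $t=1.65/\sigma$ in Case II. Using $z-\delta=L\omega/(2\delta)$, direct substitution gives
$$\kappa z=\beta,\quad\sigma=1-\frac\kappa2,\quad z=\frac{1+\beta\mu}2,\quad\nu\gamma^2\delta^2=\kappa,\quad\frac1\theta+\frac1{\nu_2}=\frac{L^2}\sigma,\tag{13}$$
$$\theta(1+z)=\frac{\delta}{\mu L},\qquad\nu_1(z-\delta)=\beta+\frac\delta{\mu L}.\tag{14}$$
Since $0.4789\le\delta<1/2$, we also have
$$\beta\le0.1691,\quad1.8\beta\le\kappa\le\min(2\beta,0.311),\quad0.402\le\theta\le\tfrac49,\quad1\le t<2,$$
$$\nu\ge21.6,\quad\nu_1\ge\nu/2,\quad\nu_2\ge9.5,\quad\mu^2\le0.2716,\quad\mu L\le0.771,\quad\Gamma z\ge\tfrac12+\tfrac34\beta.$$

**Step 2: the Lyapunov function.** Define
$$V_n=\frac\Gamma LF_n+\beta\|(e_n)_{S_n\setminus S}\|^2+\frac15m_n^2+\kappa\|g_n\|^2.$$
In $V-V'$, apply (7) and (8), discarding the last term of (8) and the part of $w$ outside $T'$. Then add $t$ times (9). This gives
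$$V-V'\ge\frac{tJ}{\mu L}+\kappa\|g\|^2-\nu_1\|b_{T\cup T'}\|^2-\nu_2\|b_\Omega\|^2+\sum_i\lambda_iu(i)^2+\sum_i\Phi_i.\tag{15}$$
The quadratic form $\Phi_i$ depends on the part containing $i$. In the following list and in Step 3, the letters $x,e,r,w,b$ denote $i$-th entries, and $\Phi_R$ is used on $R\setminus R_1$.
$$\begin{aligned}
\Phi_P&=t(x-r/\mu)^2-t\sigma r^2+\nu_2b^2+\vartheta(Lr+b)^2,\\
\Phi_Q&=(t-1)e^2+\nu b^2,\\
\Phi_R&=\Gamma(r^2+zw^2)-\beta(r-w)^2+\nu_1b^2-\kappa(w+\delta r+b)^2-\theta(Lr+b)^2,\\
\Phi_{R_1}&=\Phi_R+t(L/\mu)r^2+\nu_2b^2-(\Theta-\theta)(Lr+b)^2,\\
\Phi_B&=te^2-\Gamma(x+e)^2-x^2/5+\nu b^2+\Theta(x+e+b)^2,\\
\Phi_H&=(\Gamma-t\sigma)r^2+t(x-r/\mu)^2+x^2/5+\Gamma zw^2+\nu b^2-\kappa(w+\delta r+b)^2,\\
\Phi_D&=(t+\beta)e^2-\beta(e-w)^2+\Gamma zw^2+\nu b^2-\kappa(w+b)^2-\vartheta(e+b)^2,\\
\Phi_K&=te^2+\Gamma zw^2+\nu b^2-\kappa(w+b)^2.
\end{aligned}$$

**Step 3: all these forms are nonnegative.** This is clear for $Q$. For $K$ it follows from (5), since $\kappa(1/(\Gamma z)+1/\nu)<1$.

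*Part $P$.* Apply (5) to $Lr=(Lr+b)-b$. It suffices that $1/\vartheta+1/\nu_2\le L^2/(t\sigma)$. In Case I this is an equality by (13). In Case II the left side is below $1$ and the right side is above $1$.

*Part $R$.* Substitute $b=\tilde b+(z-\delta)r$. By (13) and (14), the coefficients of $2rw$, $2r\tilde b$ and $r^2$ are
$$\beta-\kappa z=0,\qquad\nu_1(z-\delta)-\kappa z-\theta(1+z)=0,$$
$$1+\nu_1(z-\delta)^2-\kappa z^2-\theta(1+z)^2=1-\beta\delta-\delta/\mu=0.$$
What remains is
$$\Phi_R=(\Gamma z-\beta)w^2+(\nu_1-\theta)\tilde b^2-\kappa(w+\tilde b)^2.$$
Here $\Gamma z-\beta\ge0.457$ and $\nu_1-\theta\ge10$. Since $0.311(1/0.457+1/10)<1$, (5) applies.

*Part $R_1$.* Use $\Phi_R\ge0$ and (5), with $(\Theta-\theta)(\mu L+1/\nu_2)\le1.118\cdot0.877<1$.

*Part $B$.* By (5), $x^2/5\le(x+e)^2/4+e^2$. Hence
$$\Phi_B\ge-1.4191(x+e)^2+\nu b^2+\Theta(x+e+b)^2.$$
Apply (5) again, using $1.4191(1/21.6+1/1.52)<1$.

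*Part $H$.* Since $\Gamma z\ge\frac12+\frac38\kappa$ and $\kappa\delta^2/\beta\le\frac12$,
$$\kappa\Big(\frac1{\Gamma z}+\frac1\nu+\frac{\delta^2}{1.05\beta}\Big)\le0.505+0.015+0.477<1.$$
So the last three terms of $\Phi_H$ sum to at least $-1.05\beta r^2$. Minimizing over $x$ gives
$$\Phi_H\ge\Big(1-t\sigma-0.05\beta+\frac1{\mu^2/t+5\mu^2}\Big)r^2.$$
In Case I, $1-\sigma>0$ and the fraction exceeds $0.6$. In Case II, $\mu^2/t=\delta^2/1.65\le0.1516$, so the bracket is at least $-0.65-0.009+0.662>0$.

*Part $D$.* The terms containing $w$ are $(\Gamma z-\beta-\kappa)w^2+2w(\beta e-\kappa b)$. They sum to at least $-(\beta e-\kappa b)^2/0.146$. Therefore
$$\Phi_D\ge\Big(t-\frac{\beta^2}{0.146}-\vartheta\Big)e^2-2\Big(\vartheta-\frac{\beta\kappa}{0.146}\Big)eb+19b^2.$$
We have $\beta^2/0.146\le1.16\beta<0.2$. In Case II we also have $t\ge1.65(1+\kappa/2)\ge1.65+1.48\beta$. In both cases, the first bracket is thus at least $0.13$, and the second lies in $[0,1.52]$. The form is nonnegative because $0.13\cdot19>1.52^2$.

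**Step 4: contraction.** Note that $e+Lr=Ee+A^*\eta$. For $\eta=0$, (4) gives $J\ge(\delta^2-\delta_{2s}^2)\|e\|^2$. By (1), (4) and (13),
$$\nu_1\|b_{T\cup T'}\|^2+\nu_2\|b_\Omega\|^2\le\kappa(\delta_{2s}/\delta)^2\|g\|^2.$$
Combining these with (10), (15) and Step 3, we get
$$V-V'\ge(\delta^2-\delta_{2s}^2)\Big(\frac{\|e\|^2}{0.771}+\kappa\|g\|^2\Big).$$
Moreover,
$$\tfrac13\|e\|^2+\kappa\|g\|^2\le V\le1.37\|e\|^2+\kappa\|g\|^2.$$
Since $0.9\cdot1.37\cdot0.771<1$, we obtain $V'\le\rho^2V$.

By (13), $\|d\|^2\le\kappa\|g\|^2/4$, so (5) gives $\|x_n-x\|^2\le3.25V_n$. Lemma 2.1 gives $\|e_1\|\le1.4\|x_0-x\|$ and $\|g_1\|\le1.2\|x_0-x\|$, so $V_1\le3.2\|x_0-x\|^2$. As $\rho^2\ge0.775$ and $3.25\cdot3.2/0.775<16$, (11) follows.

For $\eta\ne0$, Young's inequality gives
$$J\ge0.98(\delta^2-\delta_{2s}^2)\|e\|^2-C\|\eta\|^2,\qquad V\le1.4\|e\|^2+\kappa\|g\|^2+C\|\eta\|^2.$$
Since $0.9\cdot1.4\cdot0.771<0.98$, we get $V'\le\rho^2V+C\|\eta\|^2$. Also $\|x_n-x\|^2\le C(V_n+\|\eta\|^2)$, and $V_1\le C(\|x_0-x\|^2+\|\eta\|^2)$ by Lemma 2.1. This proves the noisy bound.

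**Step 5: the refined rate.** Let $\eta=0$ and $a_j=\|x_j-x\|$. Restarting (11) at $x_j$ gives $a_k\le4\rho^{k-j}a_j$ for $k\ge j$. We may therefore assume $a_j>0$ for $j<n$.

For $i\in S$, let $k<n$ be the last index with $i\notin S_{k+1}$, if there is one. For $j\le k$, Lemma 2.1 gives
$$|x(i)|\le m_{k+1}\le4(1+\sqrt2)\delta_{2s}\rho^{k-j}a_j.$$
Bounding $m_{j+1}$ by the sum of the missed $|x(i)|$, we obtain
$$\sum_{j<n}\frac{m_{j+1}}{a_j}\le\frac{10s\delta_{2s}}{1-\rho}.$$
By (6), $a_{j+1}/a_j\le\gamma\delta_{2s}+1.3\,m_{j+1}/a_j$. The arithmetic–geometric mean inequality now gives (12). ∎

We next show that the threshold cannot be raised, even with the initialization $x_0=0$.

**Theorem 3.2** *Let $\Pi$ be a real polynomial with $|\Pi|\le1$ on $[0,2]$ and $\gamma:=\Pi(1)\ge0$. Let $X$ return $d_n=\Pi(G_n)g_n$. For every $\bar\delta>\Delta(\gamma)$ there are $s$, a matrix $A$ with $\delta_{2s}<\bar\delta$, and an $s$-sparse $x$ such that Algorithm 1, started at $0$, does not converge to $x$. The same holds for CG with $l\ge2$ steps and every $\bar\delta>1/2$.*

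The constant polynomial $\Pi\equiv\gamma$ satisfies (1), so the threshold in Theorem 3.1 is sharp as a constant independent of $s$. The choice $\Pi\equiv0$ is exact HTP.

*Proof.* Assume $\bar\delta<1$. Let $\delta=\Delta(\gamma)\le1/2$, with $L,\mu,z$ as before. Then
$$\delta(1+z)=L/2,\qquad z=\delta+\gamma\mu/2.$$
Take three blocks $I_0,I_1,I_2$ of size $k$, with indicator vectors $\mathbf 1_0,\mathbf 1_1,\mathbf 1_2$, and one last index $N=3k+1$. Put $s=k+1$ and $T_j=I_j\cup\{N\}$.

On $\mathcal R^{3k}$ let $G=LI-(\delta/k)\mathbf 1\mathbf 1^*$, which is positive semidefinite because $3\delta\le L$. Let $Z$ be diagonal, with entries $a\in(0,1)$ on $I_0$ and $1$ elsewhere. Let $v=\frac12\mathbf 1_1-\frac14(\mathbf 1_0+\mathbf 1_2)$, so that $Gv=Lv$. Define
$$A=\begin{pmatrix}G^{1/2}Z&\varepsilon G^{1/2}(v+\mathbf 1_0)\\0&1\end{pmatrix},\qquad x=\begin{pmatrix}-\mathbf 1_0/a\\1/\varepsilon\end{pmatrix}.$$
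Principal submatrices of $G$ of order at most $2s$ have spectrum in $[1-\delta-2\delta/k,\,1+\delta]$. Fix $k$ large and $a$ close to $1$, so that $\delta_{2s}<\bar\delta$ for all small $\varepsilon$. All limits below are taken as $\varepsilon\to0$.

For $j=1,2$, the least squares error on $T_j$ tends to $(\mathbf 1_0/a+\delta\mathbf 1_j,0)$. The limiting Gram matrix on $T_j$ has eigenvalue $1$ on $\mathbf 1_j$. Suppose the inner solver starts within $o(1)$ of $(\frac L2\mathbf 1_j,1/\varepsilon)$. Then $g\to(\frac\mu2\mathbf 1_j,0)$, and the output minus $x$ tends to
$$\xi_j=(\mathbf 1_0/a+z\mathbf 1_j,\,0).$$

At the first iteration, $u_0=(LZv,\,1/\varepsilon+O(\varepsilon))$. Hence $S_1=T_1$ and $x_1-x\to\xi_1$.

If $x_n-x=\xi_j$, then $u_n(N)=1/\varepsilon+o(1)$, and the other entries of $u_n$ are
$$-aL/2\ \text{ on }I_0,\qquad\delta\ \text{ on }I_j,\qquad L/2\ \text{ on }I_{3-j}.$$
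So $T_{3-j}$ is selected with a strict margin, and the next error tends to $\xi_{3-j}$.

By this margin, there is $\varrho>0$, independent of small $\varepsilon$, such that $T_{3-j}$ is selected whenever $x_n$ is supported in $T_j$ and $\|x_n-x-\xi_j\|\le\varrho$. On this set the iteration is affine, with linear part $\zeta\mapsto\Pi(G_{n+1})(E\zeta)_{T_{3-j}}$ of norm less than $\bar\delta$. For small $\varepsilon$, the image of the center is within $(1-\bar\delta)\varrho$ of the next center. Thus the supports alternate between $T_1$ and $T_2$ forever, and $I_0$ is never selected.

For CG, use the example with $\Pi\equiv0$. Each $g_n$ lies in the two-dimensional $G_n$-invariant space of vectors on $T_j$ that are constant on $I_j$. So CG is exact after two steps and follows the same trajectory. ∎

These matrices are square. A direct sum with a wide matrix of small isometry constant gives examples with $M<N$ and the same trajectory.

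In the example, the final inner error points in the direction of the initial one. The next result covers solvers that avoid this.

**Theorem 3.3** *There are absolute constants $c_0\in(0,0.1]$ and $C_0\ge1$ with the following property. Let $0\le\tau\le1$ and $\delta_{2s}<\frac12+c_0\tau$. Suppose that*
$$\langle g_n,d_n\rangle+C_0\|d_n\|^2\le c_0\|\Lambda_ng_n\|^2-\tau\|g_n\|^2\qquad(n\ge1).\tag{16}$$
*Then for all $s$-sparse $x$ and $x_0$, with $y=Ax$, Algorithm 1 converges linearly to $x$.*

*Proof.* Here $c$ and $C$ denote positive absolute constants. Let $\alpha=\delta_{2s}-\frac12\in[-\frac12,0.1]$ and $\alpha_+=\max(\alpha,0)$. Use Section 2.3 with $\delta=\frac12$, $\theta=\frac49$ and $\Theta=1.52$. Take $t=1$ in Case I and $t=1.65$ in Case II.

**Step 1: the slack.** Put $U_n=F_n/L+m_n^2/5$. Let $\Phi_i^0$ be the form $\Phi_i$ with $\beta=\kappa=0$, $\Gamma=1$, and all occurrences of $b$ and $w$ deleted. As in (15),
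$$U-U'\ge\tfrac12\|w\|^2+\tfrac43tJ+\sum\Phi_i^0+\sum\lambda_i(u-b)(i)^2-C\alpha_+\|h\|^2.\tag{17}$$
Let $J_0=\delta_{2s}^2\|e\|^2-\|(Ee)_\Omega\|^2\ge0$. Then $J\ge J_0+(|\alpha|/2-2\alpha_+)\|e\|^2$. The forms are
$$\Phi_P^0=t(x-2r)^2+(\tfrac94\vartheta-t)r^2,\quad\Phi_Q^0=(t-1)e^2,\quad\Phi_R^0=0,\quad\Phi_{R_1}^0=(3t-2.42)r^2,$$
$$\Phi_B^0=0.52(x+e)^2+te^2-\tfrac15x^2,\quad\Phi_H^0=(1-t)r^2+t(x-2r)^2+\tfrac15x^2,$$
$$\Phi_D^0=(t-\vartheta)e^2,\quad\Phi_K^0=te^2.$$
All are nonnegative. The last five are positive definite in both cases, and so is $\Phi_P^0$ in Case II. Define
$$\Sigma=\|w\|^2+J_0+|\alpha|\|e\|^2+\sum\Phi_i^0,$$
and write $v\approx\tilde v$ when $\|v-\tilde v\|\le C\sqrt\Sigma$. Then
$$w\approx0,\quad e_{B\cup H\cup D\cup K}\approx0,\quad x_{B\cup H}\approx0,\quad r_{H\cup R_1}\approx0,\quad(x-2r)_{P\cup H}\approx0.$$
The vector with entries $\lambda_i(u-b)(i)$ is $\approx\frac23(r_R-r_P)$; in Case II both are $\approx0$. The principal submatrix of $E$ on $S\cup T\cup T'$ has norm at most $3\delta_{2s}$, as one sees by splitting it into three blocks. So (10) gives
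$$\sum\lambda_i(u-b)(i)^2\ge-\tfrac43\langle E(r_R-r_P),d\rangle-C\sqrt\Sigma\|d\|-C\|d\|^2.\tag{18}$$

**Step 2: the linear term.** Let $p=e_T$, and let $\tilde E$ be the principal submatrix of $E$ on $\Omega$. Then
$$\tilde Ee=(e+Lr)_\Omega\approx(3p+e)/4,\qquad(\tilde Ee)_T=p.\tag{19}$$
Since $0\preceq\delta_{2s}^2I-\tilde E^2\preceq I$, we have $\|(\delta_{2s}^2I-\tilde E^2)e\|^2\le J_0$. Thus $\tilde E^2e\approx e/4$. Applying $\tilde E$ to (19) and restricting to $T$ gives $\Lambda p\approx0$.

Now $r_P\approx(p-e)/2$, so $(Er_P)_T\approx-p/2$. Also $h\approx p-r_R$ and $(Eh)_T=(Lw-h/2)_T\approx-p/2$, so $(Er_R)_T\approx p/2$. Hence $(E(r_R-r_P))_T\approx p$.

Lemma 2.1 gives $\|h\|\le C(\|e\|+\|d\|)$. From (17), (18) and Young's inequality,
$$U-U'\ge c\Sigma-\tfrac43\langle p,d\rangle-C\|d\|^2-C\alpha_+\|e\|^2.\tag{20}$$

**Step 3: contraction.** Put $q=g-p/2$. By (7), $q'=(\frac32w-\frac12e+b)_{T'}\approx b_{T'}$. Consequently,
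$$\|q'\|^2\le C(\Sigma+\|d\|^2),\qquad\|\Lambda g\|^2\le C(\Sigma+\|q\|^2).$$
Let $W=U+c_1\|q\|^2$, with $c_1>0$ a small absolute constant. Then $W$ is comparable to $\|e\|^2+\|q\|^2$. Substituting $p=2g-2q$ in (20) gives
$$W-W'\ge c(\Sigma+\|q\|^2+\|\Lambda g\|^2)-\tfrac83\langle g,d\rangle-C\|d\|^2-C\alpha_+\|e\|^2.$$
None of these constants depends on $c_0$ or $C_0$. For $C_0$ large and $c_0$ small, (16) therefore yields
$$W-W'\ge c(\Sigma+\|q\|^2)+\tau\|g\|^2-C\alpha_+\|e\|^2.$$
By (19),
$$\tfrac14\|e\|^2=J+\|\tilde Ee\|^2\le\tfrac18\|e\|^2+C(\Sigma+\|p\|^2).$$
So $W\le C(\Sigma+\|q\|^2+\|g\|^2)$. Using also $\Sigma\ge|\alpha|\|e\|^2$, we conclude that
$$W-W'\ge\big(c(\tau+|\alpha|)-C\alpha_+\big)W.$$
Since $\alpha_+\le c_0\tau$, the factor is at least $c(\tau/2+|\alpha|)$ for small $c_0$. It is positive, because $\tau=0$ forces $\alpha<0$.

Finally, (16) implies $\|d\|\le2\|g\|$, so $\|x_n-x\|^2\le CW_n$. ∎

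**Corollary 3.4** *There are absolute constants $l_0$ and $\tau_0,\varepsilon_0>0$ such that the following hold for $l\ge l_0$ and $y=Ax$. Here $x_n^l$ is the $l$-th inner iterate.*

*(a) With $l$ CG steps, or $l$ unit gradient steps, Algorithm 1 converges linearly to every $s$-sparse $x$ if $\delta_{2s}<1/2$. No larger constant works for all $s$.*

*(b) With $l$ CG steps and the output $x_n=x_n^l+2\tau_0(x_n^l-x_n^0)$, it does so if $\delta_{2s}<1/2+\varepsilon_0$.*

*Proof.* We may assume $\|\Lambda\|\le0.6$. Let $d^l=x_n^l-x_n^*$ and $\epsilon_l=4\cdot0.6^{\,l-2}$. We claim that both methods satisfy, for $l\ge2$,
$$\|d^l\|\le\epsilon_l\|\Lambda g\|,\qquad\langle g,d^l\rangle\le\epsilon_l\|\Lambda g\|^2.$$
For the gradient method this follows from $d^l=\Lambda^lg$. CG minimizes the $G_n$-norm of the error over the Krylov space, so $\|d^l\|\le2\|\Lambda^lg\|$. Its residuals are orthogonal, so $\langle G_nd^l,G_ng\rangle=0$. Therefore $\langle g,d^l\rangle=\langle(2I-\Lambda)\Lambda g,d^l\rangle$, and the claim follows.

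Thus (16) holds with $\tau=0$ for large $l$. The sharpness in (a) is Theorem 3.2, with $\Pi(\xi)=(1-\xi)^l$ for the gradient method.

For (b), take $\tau_0=1/(8C_0)$. Then $d=(1+2\tau_0)d^l-2\tau_0g$, and
$$\langle g,d\rangle+C_0\|d\|^2\le(2\epsilon_l+4C_0\epsilon_l^2)\|\Lambda g\|^2-\tau_0\|g\|^2.$$
For large $l$, Theorem 3.3 applies with $\varepsilon_0=c_0\tau_0$. ∎

By Theorem 3.2, exact HTP fails on some matrices covered by part (b).

## Numerical Results

Table 1 evaluates the formulas above; it reports no simulations. The second column is the value at which the rate (2) equals $1$ when $\delta_{2s}=\delta_{3s}$. The last three columns give numbers of inner steps that guarantee (1), by Section 2.1.

Table 1: Recovery thresholds and sufficient numbers of inner steps.

| $\gamma$ | Bound on $\delta_{3s}$ from [1] | Sharp bound on $\delta_{2s}$ | CG | Gradient | Nesterov |
|---|---|---|---|---|---|
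| 1/4 | ≈ 0.18 | 0.4789… | 2 | 2 | 15 |
| 1/10 | ≈ 0.24 | 0.4916… | 3 | 4 | 39 |
| 1/100 | ≈ 0.29 | 0.4991… | 5 | 7 | 399 |

The first row already exceeds the bound $0.378$ of [5] for exact HTP.

Our condition and the order-$3s$ conditions of [3,4] do not imply one another. Ours covers matrices far outside their range. For example, the Gram matrix $(1+\delta)I-(\delta/s)\mathbf 1\mathbf 1^*$ of order $3s$, with $\delta=0.47$, has $\delta_{2s}=0.47$ and $\delta_{3s}=0.94$.

## Conclusion

For inner contraction factors $0<\gamma\le1/4$, the schemes of [1] have the sharp order-$2s$ threshold $\Delta(\gamma)$. Below it they are stable under noise, and without noise their asymptotic rate is at most $\gamma\delta_{2s}$. A fixed number of CG steps reaches the threshold $1/2$, and over-relaxation passes it.

Two questions remain. For $1/4<\gamma\le1$ we have shown that the threshold is at most $\Delta(\gamma)$, but not that it equals $\Delta(\gamma)$. We have also not computed the constants in Corollary 3.4.
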